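# Proportional Scaling beyond Conjugacy: When a Bayes Factor is a Separation Measure

Claude

*Autonomous unpublished manuscript*

**Summary.** Smith, Anderson and Liverani showed that the Bayes factor for merging two Gaussian clusters becomes a separation measure when the hyperparameters of a conjugate $g$-prior are scaled in proportion to cluster size. We study the same property for arbitrary proper priors and arbitrary models with positive densities and finite marginal likelihoods. In an exponential family with a convex natural parameter set, every prior for one unit has an explicit scaling under which the log Bayes factor is exactly a Jensen divergence plus a size penalty. If the range of the sufficient statistic has an interior point, no other scaling makes the Bayes factor constant on matching clusters of given sizes. Conversely, under a mild dimension condition, a continuously parametrised identifiable model has priors with this constancy that also separate distinct likelihoods, in a limiting sense, only if it is an exponential family. For multivariate $t$ errors with fixed degrees of freedom, the constancy forces the Bayes factor to ignore the data.

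*Keywords:* Bayes factors, clustering, exponential families, non-conjugate priors, separation measures.

## 1. Introduction

Bayesian searches over partitions usually proceed by merging or splitting clusters, and each move is judged by a Bayes factor; see Heard et al. (2006) and Heller and Ghahramani (2005). It is tempting to read this Bayes factor as a distance between the two clusters. Smith et al. (2008) showed that the reading can fail badly: under default priors, two very different clusters may be merged in preference to two identical ones. They also found a remedy for Gaussian regression with conjugate $g$-priors. If the hyperparameters are proportional to cluster size, the log Bayes factor is a separation measure plus a function of the sizes. They proved a partial converse within the same class of priors, and speculated that non-conjugate analyses would be unstable and hard to characterise.

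In this paper we remove the restrictions to conjugate priors and to Gaussian data. Conjugacy turns out to be irrelevant, since the proportional model is one instance of a construction that applies to any prior in an exponential family. The exponential form of the likelihood, by contrast, is essential.

Section 2 sets up the Bayes factor and the homogeneity property that a separation measure requires. In section 3 we give the scaling of an arbitrary prior, and prove it unique when the sufficient statistic has a range with an interior point. In section 4 we allow any model with positive densities. We show that homogeneity by itself forces the Bayes factor, on each finite set of sample points, to measure separation in an exponential family lying in the closure of the model. This leads to a characterisation of exponential families among finite-dimensional models. No regularity is assumed of the priors, and there need be no relation between the priors for different cluster sizes other than homogeneity. Section 5 contains three illustrations, and the proofs are in Appendix A.

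Merge costs of Jensen type are well established. Telgarsky and Dasgupta (2012) derived them from the Bregman clustering of Banerjee et al. (2005), and Lee and Choi (2015) obtained them from conjugate Bayes factors in a small-variance limit. Rigon et al. (2023) and Bhattacharyya and Sang (2026) use Bregman losses in generalised posteriors. The costs derived here are exact log Bayes factors, up to a size penalty, for proper priors and all cluster sizes.

Related exactness questions have been studied by Bartlett et al. (2013), for Jeffreys' prior in one-parameter exponential families, and by Letac (2022), who asks when the Legendre transform of a cumulant function is again a cumulant function. Takeuchi and Barron (2024) discuss an asymptotic obstruction that non-exponential models present to Bayes mixtures. Our converse is in the spirit of the classical characterisation by sufficiency (Koopman, 1936), but it does not assume that a sufficient statistic exists. To our knowledge Theorems 1–3 are new.

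## 2. A General Bayes Factor

### 2.1. Clusters and marginal likelihoods

A *model* is a family of probability densities $\{f_\theta:\theta\in\Theta\}$ on a sample space $\mathcal Y$. Each density is defined and strictly positive at every point, and $f_\theta(y)$ is jointly measurable. A *cluster* $c$ is a finite non-empty multiset of points of $\mathcal Y$. It has a size $n_c$, an empirical distribution $P_c$, and a *support*, which is the set of its distinct points. We write $c_1+c_2$ for the merged cluster, $kc$ for $k$ copies of $c$, and $ny$ for $n$ copies of a point $y$.

The parameter of a cluster of size $n$ has a proper prior $\pi_n$. The marginal likelihood

$$p(c)=\int\prod_{y\in c}f_\theta(y)\,\pi_{n_c}(d\theta)$$

is assumed finite for every $c$. The log Bayes factor in favour of keeping two clusters apart is

$$\Omega(c_1,c_2)=\log p(c_1)+\log p(c_2)-\log p(c_1+c_2).$$

Throughout, $n_j$ is the size of $c_j$, $n_{12}=n_1+n_2$ and $\rho_j=n_j/n_{12}$. Under a product partition prior whose cohesions depend only on size, the posterior log odds of a split differ from $\Omega$ by a function of $(n_1,n_2)$. For fixed sizes, the function $\Phi$ of Smith et al. (2008) is an increasing affine function of $\Omega$.

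### 2.2. Homogeneity

If $\Omega$ is to be a separation measure plus a size penalty, then all pairs of matching clusters with given sizes must receive the same score.

DEFINITION 1. *The sequence $(\pi_n)$ is* homogeneous *if $\Omega(c_1,c_2)$ depends only on $(n_1,n_2)$ whenever $P_{c_1}=P_{c_2}$. It is* weakly homogeneous *if $\Omega(c,c)$ depends only on $n_c$.*

The definition of Smith et al. (2008) concerns clusters of equal size with equal sufficient statistics, and so it implies weak homogeneity.

Fix $y_0\in\mathcal Y$ and put

$$g(c)=\log p(c)-\log p(n_cy_0),\qquad \kappa(n_1,n_2)=\Omega(n_1y_0,n_2y_0).$$

The candidate separation measure is the symmetric function

$$\Delta(c_1,c_2)=\Omega(c_1,c_2)-\kappa(n_1,n_2)=g(c_1)+g(c_2)-g(c_1+c_2).\tag{1}$$

Homogeneity says that $\Delta=0$ whenever $P_{c_1}=P_{c_2}$. By induction it gives

$$g(kc)=k\,g(c)\qquad\text{for all }c\text{ and }k\ge1,\tag{2}$$

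and weak homogeneity gives (2) when $k$ is a power of 2. Under homogeneity $\Delta$ does not depend on the choice of $y_0$. The same is true under weak homogeneity when $n_1=n_2$.

## 3. Scaling an Arbitrary Prior

Consider an exponential family

$$f_\theta(y)=h(y)\exp\{\theta'T(y)-A(\theta)\},\qquad\theta\in\Theta,$$

where $\Theta\subseteq\mathbb R^d$ is a convex Borel set. Let $x_c$ be the mean of $T$ over $c$. Let $\pi$ be any prior for which

$$K(x)=\log\int\exp\{\theta'x-A(\theta)\}\,\pi(d\theta)$$

is finite on $T(\mathcal Y)$. Up to the factor $h$, $e^K$ is the marginal likelihood of a single unit.

Draw $\theta_1,\dots,\theta_n$ independently from $\pi$, let $\bar\theta$ be their mean, and set

$$J_n=\sum_{i=1}^nA(\theta_i)-nA(\bar\theta),\qquad z_n=E(e^{-J_n}).$$

Since $A$ is convex, $J_n\ge0$ and $0<z_n\le1$. The *proportional scaling* of $\pi$ is the sequence of proper priors

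$$\pi^{[n]}(B)=z_n^{-1}E\{e^{-J_n}\mathbf 1(\bar\theta\in B)\}.\tag{3}$$

Thus each unit proposes a parameter, the proposals are pooled logarithmically (Genest and Zidek, 1986), and discordant proposals are down-weighted. The resulting posteriors are laws of means of independent variables. They form an exponential dispersion model (Jørgensen, 1987) with the roles of data and parameter exchanged.

THEOREM 1. *In the exponential family above, the following hold.*

*(a) The sequence $(\pi^{[n]})$ is homogeneous, with*

$$p(c)=z_{n_c}^{-1}\exp\{n_cK(x_c)\}\prod_{y\in c}h(y),\tag{4}$$

$$\Delta(c_1,c_2)=n_1K(x_{c_1})+n_2K(x_{c_2})-n_{12}K(\rho_1x_{c_1}+\rho_2x_{c_2})\ge0,\tag{5}$$

*and $\kappa(n_1,n_2)=\log\{z_{n_{12}}/(z_{n_1}z_{n_2})\}\le0$. If $\pi$ is not concentrated on an affine hyperplane, then $\Delta(c_1,c_2)=0$ if and only if $x_{c_1}=x_{c_2}$.*

*(b) Suppose that the set of values of $x_c$ over clusters of size $q$ has an interior point. Two homogeneous sequences that agree at $n=q$ then agree at every $n\ge q$, and they give the same marginal likelihood to every cluster.*

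*(c) If $T(\mathcal Y)$ has an interior point, a sequence $(\pi_n)$ is homogeneous if and only if $\pi_n=\pi_1^{[n]}$ for all $n$.*

The proof is in Appendix A.1. In case (c) the analyst is free to choose the prior for one unit, and has no further freedom. The inequality $\kappa\le0$ says that the Bayes factor never favours splitting two clusters with equal statistics. Some condition on $T$ is needed for uniqueness: for Bernoulli data, $p$ depends on $\pi_n$ only through $n$ moments of the success probability.

The separation (5) has a direct interpretation. Let $q_j(\theta)=\exp\{\theta'x_{c_j}-A(\theta)-K(x_{c_j})\}$ be the posterior density, relative to $\pi$, given one unit with statistic $x_{c_j}$. Then

$$\Delta(c_1,c_2)=-n_{12}\log\int q_1^{\rho_1}q_2^{\rho_2}\,d\pi .$$

This is the familiar identity between Jensen and Bhattacharyya divergences (Nielsen and Boltz, 2011), applied to posteriors. Among clusters of a given size, $\{1-\exp(-\Delta/n_{12})\}^{1/2}$ is therefore a Hellinger distance and obeys the triangle inequality, whatever the prior.

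We now return to the Gaussian profiles of Smith et al. (2008). Here $Y\sim N(B\beta,\sigma^2I_r)$, where $B$ is $r\times p$ of rank $p$. The prior $NIG(\beta_0,V,a,b)$ gives $\sigma^{-2}$ a gamma distribution with shape $a$ and rate $b$, and takes $\beta\mid\sigma^2\sim N(\beta_0,\sigma^2V)$.

COROLLARY 1. *For any $\beta_0$, any positive definite $V$ and any $a,b>0$, the sequence*

$$\pi_n=NIG(\beta_0,V/n,na,nb)\tag{6}$$

*is homogeneous. If $r>p$, it is the proportional scaling of $\pi_1$, and it is the only homogeneous sequence of priors, conjugate or not, with this first term. If $r=p$, a homogeneous sequence that satisfies (6) at $n=2$ satisfies it for all $n\ge2$.*

The proof is in Appendix A.2. Taking $\beta_0=0$ and $V^{-1}=\breve gB'B$ gives the proportional model of Smith et al. (2008). For $r>p$, the condition they describe as almost necessary is therefore necessary among all proper priors with that first term.

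## 4. Separation in General Models

### 4.1. Homogeneity implies separation

We now drop all assumptions on the form of the likelihood. For a finite set $S=\{y_0,\dots,y_D\}\subseteq\mathcal Y$ put

$$u(\theta)=\Big(\log\frac{f_\theta(y_j)}{f_\theta(y_0)}\Big)_{j=1,\dots,D},$$

and let $M_S$ be the closure of $u(\Theta)$ in $\mathbb R^D$. An exponential family corresponds to a flat piece of $M_S$.

THEOREM 2. *Let $(\pi_n)$ be homogeneous, in any model of section 2.1.*

*(a) $\Delta(c_1,c_2)\ge0$ for all clusters $c_1,c_2$.*

*(b) For each finite $S$ there is a real analytic convex function $L$ of the positive probability vectors on $S$ such that, for clusters with support $S$,*

$$\Delta(c_1,c_2)=n_1L(P_{c_1})+n_2L(P_{c_2})-n_{12}L(\rho_1P_{c_1}+\rho_2P_{c_2}).\tag{7}$$

*(c) For each finite $S$ there are an integer $d_S\ge0$ and functions $h_S:S\to(0,\infty)$ and $T_S:S\to\mathbb R^{d_S}$, with $1$ and the components of $T_S$ linearly independent, that have two properties. First, for all $\eta$ near $0$, the function $h_S\exp(\eta'T_S)$ is a limit on $S$ of multiples of densities in the model. Second, two clusters with support $S$ have $\Delta=0$ if and only if $T_S$ has the same mean over both.*

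*If $(\pi_n)$ is only weakly homogeneous, these conclusions hold for pairs of clusters of any common size $n$, with $L$, $d_S$, $h_S$ and $T_S$ allowed to depend on $n$.*

The proof occupies Appendices A.3 and A.4. Part (a) shows that the lower bound in Theorem 2 of Smith et al. (2008) follows from homogeneity in every model. Part (c) is the substantial one. On a given support, a homogeneous Bayes factor can detect only those differences between clusters that some exponential family in the closure of the model detects.

### 4.2. A characterisation of exponential families

A useful separation measure should distinguish clusters whose likelihoods differ. Empirical distributions have rational weights, so we state this requirement for their limits.

DEFINITION 2. *A homogeneous sequence is* faithful *if the following holds. Let $c_1^{(i)},c_2^{(i)}$ be clusters of a common size $N_i$ with a fixed finite support $S$. Suppose that their empirical distributions converge to positive vectors $P$ and $Q$ on $S$, and that $\sum_y\{P(y)-Q(y)\}\log f_\theta(y)$ is not constant in $\theta$. Then*

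$$\liminf_i N_i^{-1}\Delta(c_1^{(i)},c_2^{(i)})>0 .$$

Thus a persistent difference between the likelihoods per unit must produce a separation proportional to cluster size. By (5), the proportional model is faithful.

THEOREM 3. *Let $\Theta\subseteq\mathbb R^d$ be open, let $\theta\mapsto f_\theta$ be one-to-one, and let $f_\theta(y)$ be continuous in $\theta$ for each $y$. Suppose that no set $M_S$ contains a Euclidean ball of dimension $d+1$. Then a faithful homogeneous sequence of priors exists if and only if the model is an exponential family of order $d$, that is,*

$$f_\theta(y)=h(y)\exp\{\eta(\theta)'T(y)-A(\eta(\theta))\}$$

*with $T:\mathcal Y\to\mathbb R^d$ and $1,T_1,\dots,T_d$ linearly independent.*

The proof is in Appendix A.5. The condition on $M_S$ says that closing the model does not raise its dimension. It holds when $\Theta$ is bounded and each $\log f_\theta(y)$ is Lipschitz in $\theta$, because $M_S$ then has Hausdorff dimension at most $d$. It also holds when the maps $u$ are definable in an o-minimal structure, for example when they and $\Theta$ are built from polynomials, exponentials and logarithms (van den Dries, 1998, chapter 4).

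Under these conditions, a curved exponential family that is not itself of order $d$ has no faithful homogeneous priors, even though it has a finite-dimensional sufficient statistic.

## 5. Three Illustrations

### 5.1. A non-conjugate prior for profiles

Suppose that most genes are believed to be unresponsive and a few strongly expressed. A natural prior for one profile is then a mixture $\pi=\omega\pi_A+(1-\omega)\pi_B$ of a concentrated and a diffuse $NIG$ distribution. In the obvious notation,

$$K=\log\{\omega e^{K_A}+(1-\omega)e^{K_B}\}.$$

So the separation (5) is available in closed form, although $\pi^{[n]}$ is no longer conjugate. The constants $z_n$ do not involve the data and need to be computed only once. They disappear from the score if the cohesion of a cluster of size $n$ is chosen to contain the factor $z_n$.

### 5.2. Counts

For Poisson counts one might imitate (6) by giving the rate a gamma prior with shape $na$ and rate $nb$. This fails. The duplication formula for the gamma function shows that two singletons with the same count $y$ have

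$$\Omega=\log\frac{\Gamma(a+y)}{\Gamma(a+y+1/2)}+\text{constant},$$

which tends to $-\infty$ as $y\to\infty$. The scaling (3) of the same prior for one unit gives instead

$$\Delta=n_1\log\Gamma(a+\bar y_1)+n_2\log\Gamma(a+\bar y_2)-n_{12}\log\Gamma(a+\rho_1\bar y_1+\rho_2\bar y_2),$$

which vanishes exactly when the mean counts $\bar y_1$ and $\bar y_2$ agree.

### 5.3. Heavy-tailed errors

A common response to outlying profiles is to replace Gaussian errors by $t$ errors. In this case nothing of the separation property survives.

COROLLARY 2. *Suppose that there is a finite set $S_0$ such that $M_S$ contains no line segment for any finite $S\supseteq S_0$. If $(\pi_n)$ is homogeneous, then $\Omega(c_1,c_2)$ depends only on $(n_1,n_2)$. If it is weakly homogeneous, the same holds whenever $n_1=n_2$. The hypothesis is satisfied by every family of $r$-variate $t$ distributions with a fixed finite number of degrees of freedom.*

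The proof is in Appendix A.6. For these models, a Bayes factor that scores all duplicated clusters of a given size alike must score all pairs of clusters of that size alike.

## 6. Conclusions

The separation property found by Smith et al. (2008) is governed by the likelihood and does not require a conjugate prior. In an exponential family with convex natural parameter set, any prior for one unit can be scaled to achieve it. The data then enter the score only through the one-unit marginal likelihood, evaluated at mean statistics. When the range of the statistic has an interior point, every other scaling is inhomogeneous. Outside exponential families, under the conditions of Theorem 3, no choice of priors gives a faithful separation measure.

These results concern exact homogeneity. They leave open how nearly homogeneous a Bayes factor can be made in a non-exponential model. For discrete statistics we have constructed homogeneous sequences but have not listed them all. Finally, Theorem 2(b) and (c) treat one finite support at a time, and we do not claim that the families obtained for different supports are compatible.

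## Appendix A

### A.1. Proof of Theorem 1

(a) By Hölder's inequality, $K$ is finite and convex on the convex hull of $T(\mathcal Y)$. For a cluster of size $n$, (3) gives

$$\frac{p(c)}{\prod_{y\in c}h(y)}=z_n^{-1}E\exp\{n\bar\theta'x_c-nA(\bar\theta)-J_n\}=z_n^{-1}E\prod_{i=1}^n\exp\{\theta_i'x_c-A(\theta_i)\}.$$

Independence yields (4). Equation (5), the formula for $\kappa$ and homogeneity follow at once. Equality holds in Hölder's inequality if and only if $\theta'(x_{c_1}-x_{c_2})$ is $\pi$-almost surely constant, which gives the criterion for $\Delta=0$.

Split $n_{12}$ draws into blocks of sizes $n_1$ and $n_2$. By convexity of $A$, $J_{n_{12}}$ is at least the sum of the corresponding quantities for the two blocks, and these are independent. Hence $z_{n_{12}}\le z_{n_1}z_{n_2}$.

(b) For a cluster of size $n$, the ratio $p(c)/\prod_{y\in c} h(y)$ is the Laplace transform of $e^{-nA}\pi_n$ at $nx_c$. A measure is determined by its Laplace transform on an open set where that transform is finite. So two priors for size $n$ coincide if they give proportional marginal likelihoods to a collection of clusters whose statistics fill an open set.

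Take two homogeneous sequences with the same $\pi_q$. By (2) they have the same $g(kc)$ for every $c$ of size $q$. Since $x_{kc}=x_c$, they have the same $\pi_{kq}$ for every $k$. For an arbitrary cluster, $g(c)=g(qc)/q$, so the two functions $g$ agree everywhere. The two marginal likelihoods for size $n$ are therefore proportional, and they are equal because both are probability densities. For $n\ge q$ the statistics of clusters of size $n$ fill an open set, as we see by holding $n-q$ units fixed. Hence the priors for size $n$ agree.

(c) Since $\pi_1^{[1]}=\pi_1$, this follows from (a) and from (b) with $q=1$. ∎

### A.2. Proof of Corollary 1

The model is an exponential family with $\theta=(\beta/\sigma^2,1/\sigma^2)\in\mathbb R^p\times(0,\infty)$ and $T(y)=(B'y,-y'y/2)$. Let $t$ and $s$ be the means of $B'y$ and $y'y$ over a cluster of size $n$. Under (6), the usual conjugate integration gives

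$$p(c)=C_nR(t,s)^{-n(a+r/2)},$$

where $C_n$ does not depend on the data and

$$R(t,s)=2b+s+\beta_0'V^{-1}\beta_0-(t+V^{-1}\beta_0)'(V^{-1}+B'B)^{-1}(t+V^{-1}\beta_0).$$

The function $R$ does not involve $n$, so the sequence is homogeneous.

The pair $(t,s)$ takes every value with $s\ge t'(B'B)^{-1}t$ over clusters of size 1 if $r>p$, and over clusters of size 2 if $r=p$. Now apply Theorem 1(c) in the first case and Theorem 1(b) in the second. ∎

### A.3. A lemma on Laplace transforms

Let $\Sigma=\{x\in\mathbb R^D:x_j>0,\ \sum_jx_j<1\}$. Let $\Gamma_N$ be the set of points $x$ in the closure of $\Sigma$ with $Nx\in\mathbb Z^D$. Fix $n_0\ge1$. In this subsection $N$ runs through $n_0,2n_0,4n_0,\dots$.

LEMMA 1. *Let $\mu_N$ be probability measures carried by a closed set $M\subseteq\mathbb R^D$, and put $G_N(z)=\int e^{Nz'u}\mu_N(du)$. Suppose that, for every $N$, $G_N$ is finite on $\Gamma_N$ and*

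$$G_{2N}=G_N^2\quad\text{on }\Gamma_N.\tag{8}$$

*Then there are a real analytic convex function $L$ on $\Sigma$ and a linear subspace $W\subseteq\mathbb R^D$ such that*

*(i) $G_N=e^{NL}$ on $\Gamma_N\cap\Sigma$;*

*(ii) the kernel of $\nabla^2L(x)$ is $W$ for every $x\in\Sigma$;*

*(iii) $\nabla L(\Sigma)$ is contained in $M$, and is a relatively open subset of a translate of $W^\perp$.*

*Proof.* The vertices of $\Sigma$ belong to $\Gamma_N$. So $G_N$ is finite on $\Sigma$ and holomorphic on $\Sigma+i\mathbb R^D$, and $\ell_N=N^{-1}\log G_N$ is convex on $\Sigma$. By (8), the sequence $\ell_N$ is eventually constant at each point of the dense set $\bigcup_N\Gamma_N\cap\Sigma$. Finite convex functions that converge on a dense subset of an open convex set converge locally uniformly (Rockafellar, 1970, Theorem 10.8). The limit $L$ is convex and satisfies (i).

*Step 1: $L$ is differentiable.* Fix $x\in\Sigma$. Let $C$ be the subdifferential of $L$ at $x$, a non-empty compact convex set, and let $s(v)=\max_{u\in C}v'u$. Then

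$$N\{L(x+v/N)-L(x)\}\to s(v)$$

locally uniformly in $v$ (Rockafellar, 1970, Theorems 23.4 and 10.8).

Choose $a_N\in[0,1)^D$ with $Nx+a_N\in\mathbb Z^D$, and pass to a subsequence along which $a_N\to a$. Put $\lambda_N(du)=\exp\{Nx'u-NL(x)\}\mu_N(du)$. By (i), for every $k\in\mathbb Z^D$,

$$\int e^{(a_N+k)'u}\lambda_N(du)\to e^{s(a+k)}.$$

Summing over $k\in\{-R-1,R+1\}^D$ shows that $\int e^{R\|u\|_1}\lambda_N(du)$ is eventually bounded, for each positive integer $R$. A further subsequence therefore converges weakly to a finite measure $\lambda$, and uniform integrability gives

$$\int e^{v'u-s(v)}\lambda(du)=1\qquad(v\in a+\mathbb Z^D).\tag{9}$$

Given $w\in\mathbb R^D$, choose $v_t\in a+\mathbb Z^D$ with $v_t=tw+O(1)$ as $t\to\infty$. A point outside $C$ has a bounded neighbourhood on which $w'u\ge s(w)+\gamma$, for some $w$ and some $\gamma>0$. By (9) with $v=v_t$, this neighbourhood has measure at most $e^{-\gamma t+O(1)}$, and so has measure zero. Thus $\lambda$ is carried by $C$.

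Next let $u^*$ be an exposed point of $C$, that is, the unique maximiser over $C$ of some $w'u$. With $v=v_t$, the integrand in (9) is at most 1 on $C$ and tends to 0 on $C\setminus\{u^*\}$. Dominated convergence gives $\lambda(\{u^*\})\ge1$.

So $C$ has only finitely many exposed points $u_1,\dots,u_m$. A compact convex set is the closed convex hull of its exposed points (Rockafellar, 1970, Theorem 18.7). Taking $v=a$ in (9) now gives

$$\max_i e^{a'u_i}=e^{s(a)}\ge\sum_{i=1}^me^{a'u_i},$$

which forces $m=1$. Hence $C$ is a single point and $L$ is differentiable at $x$.

*Step 2: $L$ is analytic, and $\ell_N$ converges exponentially fast.* Fix $x\in\Sigma$. By Step 1 we can choose $\delta>0$ such that $x+[-\delta,\delta]^D\subset\Sigma$ and

$$L(x+v)-L(x)-v'\nabla L(x)\le\delta/40\qquad(v\in[-\delta,\delta]^D).$$

Put

$$F_N(z)=G_N(x+z)\exp\{-NL(x)-Nz'\nabla L(x)\},\qquad H_N=F_{2N}-F_N^2 .$$

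For large $N$ we have $|F_N(z)|\le F_N(\operatorname{Re}z)\le e^{N\delta/20}$ on the polydisc $\max_j|z_j|\le\delta$. So $|H_N|\le2e^{N\delta/10}$ there. By (8), $H_N$ vanishes on a product grid with at least $2N\delta/5-1$ nodes of $[-\delta/5,\delta/5]$ in each coordinate.

Let $\Pi$ denote Lagrange interpolation, in one variable, at $m\ge1$ nodes in $[-\delta/5,\delta/5]$, and let $\omega$ be the monic polynomial with these zeros. For $F$ holomorphic near the disc $|\zeta|\le\delta$, Hermite's formula reads

$$(I-\Pi)F(z)=\frac1{2\pi i}\oint_{|\zeta|=\delta}\frac{\omega(z)F(\zeta)}{\omega(\zeta)(\zeta-z)}\,d\zeta .$$

For $|z|\le\delta/5$ it gives $|(I-\Pi)F(z)|\le\frac54\,2^{-m}\sup|F|$, and hence $|\Pi F(z)|\le2\sup|F|$. Here the supremum is over $|\zeta|\le\delta$.

Let $\Pi_j$ interpolate at the grid nodes in coordinate $j$. Since $\Pi_1\cdots\Pi_DH_N=0$,

$$H_N=\sum_{j=1}^D\Pi_1\cdots\Pi_{j-1}(I-\Pi_j)H_N .$$

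Each term acts on each variable at most once, so the two bounds can be applied one variable at a time. Set $\varepsilon=\delta/18$. For large $N$ we obtain

$$|H_N(z)|\le2^{D+3}\,2^{-2N\delta/5}e^{N\delta/10}\le e^{-3\varepsilon N}\qquad(\max_j|z_j|\le\delta/5),\tag{10}$$

because $\frac25\log2-\frac1{10}>\frac16$.

Note that $N^{-1}\log F_N(0)\to0$. Choose $N_1$ so large that (10) holds for $N\ge N_1$ and

$$e^{-\varepsilon N_1}\le\tfrac12,\qquad\sum_{N\ge N_1}N^{-1}e^{-\varepsilon N}<\varepsilon/2,\qquad F_{N_1}(0)>e^{-\varepsilon N_1/2}.$$

Then choose an open polydisc $U$ about 0, of radius less than $\delta/5$, on which $|F_{N_1}|>e^{-\varepsilon N_1/2}$.

Suppose that $N\ge N_1$ and $|F_N|\ge e^{-\varepsilon N}$ on $U$. By (10), $F_{2N}=F_N^2(1+\zeta_N)$ on $U$ with $|\zeta_N|\le e^{-\varepsilon N}\le\frac12$. So $F_{2N}$ has no zeros in $U$. The holomorphic branches $\phi_N=N^{-1}\log F_N$ that are real at 0 satisfy

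$$|\phi_{2N}-\phi_N|\le N^{-1}e^{-\varepsilon N}\quad\text{on }U.\tag{11}$$

By induction and the choice of $N_1$, we have $\operatorname{Re}\phi_N>-\varepsilon$ on $U$, and (11) holds, for all $N\ge N_1$.

Hence $\phi_N$ converges uniformly on $U$ to a holomorphic function, with error $O(e^{-\varepsilon N})$. At real points, $\phi_N(v)=\ell_N(x+v)-L(x)-v'\nabla L(x)$. So $L$ is analytic near $x$, and Cauchy's estimates give

$$\nabla\ell_N=\nabla L+O(e^{-\varepsilon N}),\qquad\nabla^2\ell_N=\nabla^2L+O(e^{-\varepsilon N})\tag{12}$$

uniformly in a neighbourhood of $x$.

*Step 3: the kernel is constant.* Write $E_{N,x}$ for expectation under the law proportional to $e^{Nx'u}\mu_N(du)$. This law has mean $\nabla\ell_N(x)$ and covariance $N^{-1}\nabla^2\ell_N(x)$. By (12) it concentrates at $\nabla L(x)$. Since $M$ is closed, $\nabla L(x)\in M$.

Suppose that $\nabla^2L(x)w=0$ at some $x$, and take $\varepsilon$ as in Step 2 for this point. Put

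$$b_N=w'\nabla\ell_N(x),\qquad V_N(v)=E_{N,x+v}(w'u-b_N)^2 .$$

By (12), $V_N(0)=O(e^{-\varepsilon N})$, and $V_N(v)$ is bounded uniformly for small $v$ and large $N$. The Cauchy–Schwarz inequality gives

$$V_N(v)^2\le V_N(0)V_N(2v)\exp\big[N\{\ell_N(x)+\ell_N(x+2v)-2\ell_N(x+v)\}\big].$$

For all small $v$ and large $N$, the expression in braces is less than $\varepsilon/2$. So $V_N(v)\to0$, and therefore $w'\nabla L(x+v)=\lim b_N=w'\nabla L(x)$.

Thus $w'\nabla L$ is constant near $x$, and by analyticity it is constant on $\Sigma$. It follows that $\nabla^2L\,w=0$ everywhere, which proves (ii). It also follows that $\nabla L$ maps $\Sigma$ into a translate of $W^\perp$. Its derivative has range $W^\perp$ at every point, so the image is relatively open. This proves (iii). ∎

### A.4. Proof of Theorem 2

Let $S=\{y_0,\dots,y_D\}$, and use this $y_0$ in the definition of $g$. We may assume $D\ge1$, since otherwise $\Delta=0$. For a cluster with support contained in $S$, let $\xi(c)=(P_c(y_1),\dots,P_c(y_D))$.

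Let $\mu_N$ be the posterior law of $u(\theta)$ given the cluster $Ny_0$, under the prior $\pi_N$. It is carried by $M_S$. With $G_N$ as in Lemma 1,

$$G_N(\xi(c))=p(c)/p(Ny_0)=e^{g(c)}\qquad(n_c=N).$$

Every point of $\Gamma_N$ has the form $\xi(c)$, so weak homogeneity gives (8). More generally, (2) gives

$$g(c)=\frac{n_c}{N}\log G_N(\xi(c))\tag{13}$$

whenever $N/n_c$ is an integer, or a power of 2 in the weakly homogeneous case.

(a) Let $S$ contain both supports. Take $N=n_1n_2n_{12}$, or $N=2n$ in the weakly homogeneous case. Since $\xi(c_1+c_2)=\rho_1\xi(c_1)+\rho_2\xi(c_2)$, Hölder's inequality gives

$$G_N(\xi(c_1+c_2))\le G_N(\xi(c_1))^{\rho_1}G_N(\xi(c_2))^{\rho_2}.$$

By (1) and (13), $\Delta\ge0$.

(b) In the weakly homogeneous case, apply Lemma 1 with $n_0=n$. Then $g(c)=n_cL(\xi(c))$ for clusters of size $n$ or $2n$ with support $S$, and (7) follows from (1).

In the homogeneous case, apply Lemma 1 for every $n_0$. By (13) the resulting functions agree at the dyadic points of $\Sigma$, so by continuity they are all the same function $L$. Hence $g(c)=n_cL(\xi(c))$ for every cluster with support $S$, and again (7) follows.

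(c) By Lemma 1(ii), $L$ is affine along segments parallel to $W$ and strictly convex along all other segments. So (7) vanishes if and only if $\xi(c_1)-\xi(c_2)\in W$.

Let $d_S=\dim W^\perp$, let $Z$ be a $D\times d_S$ matrix whose columns form a basis of $W^\perp$, and choose $u^*\in\nabla L(\Sigma)$. Set $T_S(y_0)=0$ and $h_S(y_0)=1$. For $j\ge1$ let $T_S(y_j)$ be the $j$th row of $Z$, and let $h_S(y_j)=e^{u_j^*}$.

By Lemma 1(iii), $u^*+Z\eta\in M_S$ for all small $\eta$, which is the first property. The mean of $T_S$ over $c$ is $Z'\xi(c)$, which gives the second. ∎

### A.5. Proof of Theorem 3

Suppose that $(\pi_n)$ is homogeneous and faithful. Fix $y_0\in\mathcal Y$ and $\theta_0\in\Theta$. For a finite set $S$ containing $y_0$, let $L$ and $W$ be as in Appendix A.4. By Lemma 1(iii), $M_S$ contains a ball of dimension $\dim W^\perp$, so $\dim W^\perp\le d$.

Take $x\in\Sigma$, and $w\in W$ so small that $x+w\in\Sigma$. Approximate $x$ and $x+w$ by clusters of a common size $N_i$ with support $S$. By (7),

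$$N_i^{-1}\Delta\to L(x)+L(x+w)-2L(x+w/2)=0 .$$

Faithfulness implies that $w'u(\theta)$ is constant in $\theta$. Hence $u(\theta)-u(\theta_0)\in W^\perp$ for all $\theta$.

It follows that the functions

$$y\mapsto\log\frac{f_\theta(y)}{f_\theta(y_0)}-\log\frac{f_{\theta_0}(y)}{f_{\theta_0}(y_0)},\qquad\theta\in\Theta,$$

span a space of dimension at most $d$ on every finite $S$. Finitely many linearly independent functions remain independent on some finite set, so their span on $\mathcal Y$ has dimension $d'\le d$. Let $T_1,\dots,T_{d'}$ be a basis. These functions vanish at $y_0$, so they are linearly independent of the constant 1. The model now has the stated form with $h=f_{\theta_0}$ and $\eta:\Theta\to\mathbb R^{d'}$.

In any such representation, $\eta(\theta)$ is an affine function of finitely many log likelihood ratios, so $\eta$ is continuous. It is also one-to-one. Invariance of domain therefore gives $d'=d$.

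Conversely, suppose that the model is an exponential family of order $d$. As just noted, $\eta$ is continuous and one-to-one, so it is a homeomorphism onto an open subset of $\mathbb R^d$. Let $\pi$ be uniform on a closed ball in this subset. Apply Theorem 1(a) on the ball, and transfer the priors $\pi^{[n]}$ to $\Theta$ by $\eta^{-1}$. The resulting sequence is homogeneous, and $K$ is finite and strictly convex on $\mathbb R^d$.

For $P$ and $Q$ as in Definition 2, the means $x_P$ and $x_Q$ of $T$ must differ. By (5),

$$N_i^{-1}\Delta\to K(x_P)+K(x_Q)-2K\{(x_P+x_Q)/2\}>0,$$

so the sequence is faithful. ∎

### A.6. Proof of Corollary 2

Given $c_1$ and $c_2$, take a finite set $S$ containing $S_0$ and both supports. Apply Lemma 1 as in Appendix A.4, with $n_0=n_1n_2n_{12}$, or with $n_0=2n$ in the weakly homogeneous case. Since $M_S$ contains no segment, Lemma 1(iii) gives $W=\mathbb R^D$. So $L$ is affine.

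Choose $N\ge D+3$ in the doubling sequence. Let $x=(1/N,\dots,1/N)$, and let $e_j$ be the $j$th coordinate vector. The points $x$, $x+e_j/N$ and $x+2e_j/N$ lie in $\Gamma_N\cap\Sigma$, so

$$G_N(x+e_j/N)^2=G_N(x)\,G_N(x+2e_j/N).$$

This is equality in the Cauchy–Schwarz inequality, so each coordinate $u_j$ is $\mu_N$-almost surely constant. Hence $\log G_N$ is linear on all of $\mathbb R^D$, and (1) and (13) give $\Delta(c_1,c_2)=0$.

It remains to check the hypothesis for $t$ distributions with $\nu$ degrees of freedom. Let $S_0\subset\mathbb R^r$ be a finite set on which polynomials of degree at most 4 are determined by their values, and let $S\supseteq S_0$. Each density is proportional to $Q^{-(\nu+r)/2}$, where $Q$ is a positive polynomial of degree at most 2 with $Q(y_0)=1$. Convergence of such polynomials on $S$ implies convergence of their coefficients. So every point of $M_S$ comes from a non-negative polynomial of degree at most 2 with $Q(y_0)=1$.

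The ends and midpoint of a segment in $M_S$ would give three such polynomials with $Q_0\ne Q_1$ and $Q_{1/2}^2=Q_0Q_1$ on $S$. This identity would then hold on $\mathbb R^r$. Each of the three polynomials is either an irreducible quadratic or the square of an affine function.

If $Q_0$ is irreducible, it divides $Q_{1/2}$. Then $Q_{1/2}=Q_0$, and so $Q_1=Q_0$. The same argument applies to $Q_1$. Otherwise $Q_0=l_0^2$ and $Q_1=l_1^2$ with $l_0,l_1$ affine, and $Q_{1/2}=\pm l_0l_1$. This product changes sign unless $l_0$ and $l_1$ are proportional, in which case again $Q_0=Q_1$. Every case gives a contradiction, so $M_S$ contains no segment. ∎
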